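\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\setlist[enumerate]{label=(\roman*)}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Sig}{\widehat{\mathbb{X}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
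\newcommand{\cW}{\mathcal{W}}
\newcommand{\ii}{\mathbf{i}}

\begin{document}

\title{Sharp rates for the signature moment problem and for global one-sided approximation on weighted spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how accurately the first $n$ levels of the expected signature identify the law of an unbounded random rough path. If one law integrates a weight $\psi$ of the H\"older norm, then every law with the same truncated expected signature, whatever its tails, lies within Wasserstein distance $C\delta_n$ of it. The rate $\delta_n$ is given explicitly by partial sums of Carleman series, one for each level of the rough path, and it is optimal up to a constant factor. By duality, every functional $f$ that is Lipschitz for an $L^p$-distance of paths admits a linear function $\ell$ of the level-$n$ signature with $f\le\ell\le f+C\delta_n\psi$ on the entire path space. We also obtain the exact rate in the global universal approximation theorem of Cuchiero, Schmocker and Teichmann. As applications, we show that all cubature formulas of degree $n$ are within distance $n^{-1/2+o(1)}$ of Wiener measure, and we bound the Wasserstein distance by the discrepancy of the unnormalized signature kernel.
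\end{abstract}

\tableofcontents

\section{Introduction}

We study two questions about the signature of paths which are not confined to a compact set. How much of the law of a random path is fixed by finitely many levels of its expected signature? And how well do linear functions of the truncated signature approximate a functional on the whole path space? Both questions have the same answer, which we determine up to multiplicative constants.

On the real line, these problems go back to Chebyshev, Markov, Stieltjes and Bernstein. A law is determined by its moments if its Carleman series diverges, and Klebanov and Mkrtchyan \cite{KM} used the partial sums of this series to compare laws with finitely many common moments. For the weight $\exp(|x|^\gamma)$, polynomials of degree $n$ approximate Lipschitz functions at the rate $n^{-(1-1/\gamma)}$ if $\gamma>1$, and at the rate $1/\log n$ if $\gamma=1$ (see \cite{Lub}).

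On path space, the signature takes the place of the monomials. Chevyrev and Lyons \cite{CL} gave conditions under which the expected signature determines a law, and Chevyrev and Oberhauser \cite{CO} removed all integrability conditions by normalizing the signature. Our starting point is the work of Cuchiero, Schmocker and Teichmann \cite[Theorem~5.4 and Remark~5.5]{CST} on the unnormalized signature. From a weighted Stone-Weierstrass theorem they deduce that its linear functions are dense on the space of time-extended $\alpha$-H\"older rough paths, for the weights
\begin{equation}\label{EqCST}
\psi(\X)=\exp\big(\beta\|\X\|_{cc,\alpha}^\gamma\big),\qquad \beta>0,
\end{equation}
with $\gamma\ge\lfloor1/\alpha\rfloor$. Hence the expected signature separates the laws that integrate $\psi$. A sharp qualitative criterion on the weight was later given by Zhao \cite[Theorem~19.5]{Zhao}, and $L^p$-density is studied in \cite{CFL}. These density results do not say which truncation level a given accuracy requires. Rates in the truncation level have been obtained for smooth functionals of diffusions in mean square \cite{HSS} and for signature expansions \cite{ABPR}. We are not aware of a published rate in the weighted norm, nor of a Wasserstein bound that is valid for all solutions of a truncated signature moment problem.

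To describe our results, we write the moment growth allowed by the weight as $\E\|\X\|_{cc,\alpha}^j\le C^jr_1\cdots r_j$, and we compare rough paths through their first $K$ levels, where $K\alpha<1$. Each level has its own Carleman series, and the rate is
\begin{equation}\label{EqRate}
\delta_n:=\max_{1\le k\le K}\tau_{n,k}^{-k\alpha},\qquad\text{where}\qquad\tau_{n,k}:=\sum_{j=1}^n\frac1{r_j^k}.
\end{equation}
Theorem~\ref{ThmMoment} shows that a law integrating $\psi$ is within Wasserstein distance $C\delta_n$ of \emph{every} law with the same expected signature up to level $n$. No bound on the H\"older norm is assumed under the second law. Theorem~\ref{ThmApprox} gives global approximations at the same rate, including approximations from above and from below, and Theorem~\ref{ThmLower} shows that none of these bounds can be improved. For the weights \eqref{EqCST}, the rate is
\begin{equation}\label{EqTable}
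\delta_n\asymp\begin{cases}
1&\text{if }0<\gamma<K,\\
(\log n)^{-\alpha K}&\text{if }\gamma=K,\\
n^{-\alpha K(1-K/\gamma)}&\text{if }K<\gamma\le K+1,\\
n^{-\alpha(1-1/\gamma)}&\text{if }\gamma\ge K+1.
\end{cases}
\end{equation}
Thus, convergence is only logarithmic at the threshold $\gamma=K=\lfloor1/\alpha\rfloor$ of \cite{CST}. For $K\ge2$ there is a second transition at $\gamma=K+1$, where the dominant error passes from the top level of the rough path to the first level.

The proof samples the path at $m$ random times with a polynomial joint density. Moments of the sampled increments are then linear in the expected signature, and the level they require is the \emph{sum} of the degree of the moment and the degree of the density, up to constants. We choose a density of degree $O(m\log^3m)$ which keeps the times close to a uniform grid. We then record dyadic increments, each level of the rough path down to its own scale, and solve the resulting high-dimensional moment problem without any logarithmic loss. Several tools are classical: Bang's proof of the Denjoy-Carleman theorem \cite{Bang}, smoothing by squares of band-limited functions as in \cite{NS,DKN}, and the duality between moment problems and polynomial majorants (see, e.g., \cite{Isii}). The lower bound combines a Bernstein inequality with a dimension count of the kind used for Kolmogorov widths.

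\subsection{Motivational examples}

As a first example, let $f$ be a payoff which is Lipschitz for the $L^2$-distance of paths, such as an Asian option. With $K=1$ and $\gamma=2$, we obtain linear functions $\ell_\pm$ of the level-$n$ signature such that
\begin{equation*}
\ell_-\le f\le\ell_+\qquad\text{and}\qquad\ell_+-\ell_-\le Cn^{-\alpha/2}\psi
\end{equation*}
on all paths. The expected signature of any model therefore yields an interval that contains the price of $f$. Its length is $O(n^{-\alpha/2})$ if the model integrates $\psi$.

Second, consider the running maximum, which is learned numerically in \cite{CST}, and the maximal L\'evy area $\sup_t|A_t|$. For $\alpha\in(1/3,1/2)$ and $\gamma=2$, they are approximated in the weighted norm with errors $O(n^{-\alpha/2})$ and $O((\log n)^{-2\alpha})$, respectively. These rates are optimal over the corresponding Lipschitz classes, which belong to $K=1$ and $K=2$.

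Third, a cubature formula on Wiener space \cite{LV} is a finitely supported law with the same truncated expected signature as Brownian motion. Such formulas are usually applied over many short time steps. We show that a single step already converges as the degree $n$ grows, at the rate $n^{-1/2+o(1)}$ for all $L^2$-Lipschitz payoffs, however the formula was constructed.

\medskip
Section~\ref{SecSetting} introduces the weighted rough path spaces. Sections~\ref{SecFinite} and \ref{SecSampling} provide the two main tools, a coupling of random vectors with common moments and the random sampling times. They are combined in Section~\ref{SecMoment} to treat the signature moment problem. Section~\ref{SecApprox} contains the approximation theorem and the lower bounds, and Section~\ref{SecAppl} the applications to cubature and signature kernels.

\subsection{Notation}

We write $\N=\{1,2,\ldots\}$ and $\ii=\sqrt{-1}$. For vectors and tensors, $|\cdot|$ is the Euclidean norm and $|\cdot|_q$ the $\ell^q$-norm of the coordinates. For a set, $|\cdot|$ is its Lebesgue measure. The Fourier transform is $\widehat g(\xi)=\int e^{-\ii\xi\cdot y}g(y)dy$.

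The letters $c,C$ denote positive constants which may change from line to line. They may depend on $\alpha$, $d$, $K$, the weight, and the exponents $p,q,A,\lambda,\theta$ below. They do not depend on the level $n$, the number $m$ of sampling times, the dimensions $D_k$, the laws, or the functional. We write $u\asymp v$ if $cu\le v\le Cu$.

\section{Weighted rough path spaces}\label{SecSetting}

\subsection{Rough paths and their time-extended signature}

Fix $d\in\N$ and $\alpha\in(0,1)$, and let $N=\lfloor1/\alpha\rfloor$. We denote by $\cC$ the space of weakly geometric $\alpha$-H\"older rough paths, i.e.\ of paths $\X:[0,1]\to G^N(\R^d)$ with $\X_0=\mathbf1$ and
\begin{equation*}
\|\X\|:=\|\X\|_{cc,\alpha}=\sup_{s<t}\frac{\|\X_{s,t}\|_{cc}}{(t-s)^\alpha}<\infty,\qquad\X_{s,t}:=\X_s^{-1}\otimes\X_t.
\end{equation*}
Here $\|\cdot\|_{cc}$ is the Carnot-Carath\'eodory norm on the free nilpotent group (see \cite{FV}). With the uniform topology, $\cC$ is a $\sigma$-compact metric space, whence a standard Borel space.

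Throughout, $K\in\N$ is fixed with $K\alpha<1$, and we assume that $d\ge2$ if $K\ge2$. The choice $K=1$ corresponds to the underlying path, and $K=N$ is allowed whenever $1/\alpha\notin\N$. The seminorm $|g|_{\le K}:=\sum_{k=0}^K|g^{(k)}|$ on tensor series is submultiplicative, and for $k\le K$ we have
\begin{equation}\label{EqBasic}
\begin{gathered}
|\X^{(k)}_{s,t}|\le\|\X\|^k(t-s)^{k\alpha},\qquad|\X_{s,t}|_{\le K}\le(1+\|\X\|)^K,\\
|\X_t-\X_s|_{\le K}\le(1+\|\X\|)^{2K}|t-s|^\alpha.
\end{gathered}
\end{equation}
We compare paths by the pseudometrics
\begin{equation*}
\varrho_p(\X,\Y):=\Big(\int_0^1|\X_s-\Y_s|_{\le K}^p\,ds\Big)^{1/p},\qquad\varrho_\infty(\X,\Y):=\sup_s|\X_s-\Y_s|_{\le K},
\end{equation*}
where $1\le p<\infty$. For laws $\mu,\nu$ on $\cC$, we take infima over all couplings and set
\begin{equation*}
\cW_p(\mu,\nu):=\inf\E[\varrho_p(\X,\Y)^p]^{1/p},\qquad\cW_p^\infty(\mu,\nu):=\inf\E[\varrho_\infty(\X,\Y)^p]^{1/p}.
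\end{equation*}
Both distances increase with $p$, and $\cW_p\le\cW_p^\infty$.

We add time as the coordinate $0$ in the canonical way, i.e.\ by Young pairing, and denote the resulting signature by $\Sig_{s,t}\in T((\R^{d+1}))$ (see \cite[Chapter~9]{FV}). It is continuous in $(s,t)$ and satisfies Chen's identity $\Sig_{s,t}=\Sig_{s,u}\otimes\Sig_{u,t}$. For words $I$ in the letters $0,\ldots,d$, it holds that
\begin{equation}\label{EqChar}
\langle e_I,\Sig_{s,t}\rangle=\begin{cases}
\langle e_I,\X_{s,t}\rangle&\text{if $|I|\le N$ and $I$ does not contain $0$},\\
t-s&\text{if }I=(0),\\
o(t-s)\text{ uniformly}&\text{otherwise}.
\end{cases}
\end{equation}
These properties characterize $\Sig$. Indeed, by induction on $|I|$, the difference of two candidates is additive and $o(t-s)$, hence zero. Moreover, by the shuffle identity, the product of the coordinates with words $I$ and $I'$ is a sum of coordinates with words of length $|I|+|I'|$. We define
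\begin{equation*}
\cA_n:=\operatorname{span}\big\{\X\mapsto\langle e_I,\Sig_{0,1}\rangle:0\le|I|\le n\big\},
\end{equation*}
and we write $\mu\sim_n\nu$ if every $\ell\in\cA_n$ is integrable for both measures and $\int\ell\,d\mu=\int\ell\,d\nu$.

\subsection{Weights and their Carleman sums}

\begin{definition}\label{DefWeight}
Let $1=r_1\le r_2\le\ldots$ satisfy $r_j\ge c(\log j)^3$, and set
\begin{equation*}
\eta_0(s):=\max_{j\ge0}\frac{s^j}{r_1\cdots r_j}=\prod_{j\ge1}\max\Big(1,\frac s{r_j}\Big),\qquad s\ge0.
\end{equation*}
We call $\psi(\X)=\eta(\|\X\|)$ a \emph{weight of type $(r_j)$} if $\eta$ is continuous and non-decreasing, $\eta(0)=1$, and $C^{-1}\eta_0(s/C)\le\eta(s)\le C\eta_0(Cs)$ for all $s\ge0$. We denote by $\cP_\psi$ the set of laws $\mu$ on $\cC$ with $\int\psi\,d\mu\le2$.
\end{definition}

From now on we fix such a weight and define $\tau_{n,k}$ and $\delta_n$ by \eqref{EqRate}. The bound $2$ is only a normalization, since $\max(1,\psi/M)$ has the same type as $\psi$ for every $M\ge1$. For $\mu\in\cP_\psi$ and $j\in\N$, the definition gives
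\begin{equation}\label{EqMoments}
\int\|\X\|^j\mu(d\X)\le C^jr_1\cdots r_j.
\end{equation}
The lower bound on $r_j$ excludes only weights of very fast growth. By splitting the sum at $j=\sqrt n$, it implies for $n\ge2$ that
\begin{equation}\label{EqTau}
\tau_{n,1}\le Cn/(\log n)^3.
\end{equation}

\begin{example}
Since $\frac12e^{x/2}\le\max_jx^j/j!\le e^x$, the weight \eqref{EqCST} has type $r_j=j^{1/\gamma}$, for all $\beta,\gamma>0$. Then $\tau_{n,k}$ is of order $n^{1-k/\gamma}$, $\log n$, or $1$, according as $k<\gamma$, $k=\gamma$, or $k>\gamma$. The concave function $k\mapsto k(1-k/\gamma)$ is minimal at $k=1$ or $k=K$, which gives \eqref{EqTable}. In particular, for $\gamma>K$ we have
\begin{equation}\label{EqKappa}
\delta_n\asymp n^{-\kappa},\qquad\kappa:=\alpha\min\big(1-1/\gamma,\,K(1-K/\gamma)\big).
\end{equation}
\end{example}

\section{Truncated moment problems in finite dimensions}\label{SecFinite}

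\subsection{Classical estimates on the real line}

The following two lemmas show that a Carleman sum is, up to constants, the highest frequency available to polynomials under a weight. The first is a dual form of Bang's argument \cite{Bang}, and the second is an inequality of Bernstein type. We include their short proofs.

\begin{lemma}\label{LemBang}
Let $0<\rho_1\le\ldots\le\rho_n$, $M_j:=\rho_1\cdots\rho_j$, and $w(s):=\max_{0\le j\le n}|s|^j/M_j$. If $l\ge0$ is an integer with $\sum_{j=l+1}^n1/\rho_j\ge e$, then there is a complex polynomial $P$ of degree less than $n$ such that $|e^{\ii s}-P(s)|\le e^{-l}w(s)$ for all $s\in\R$.
\end{lemma}
\begin{proof}
We work in the space of continuous functions which are $o(w)$ at infinity, with the norm $\sup|\cdot|/w$. Distances to finite dimensional subspaces are attained. By the Hahn-Banach theorem, it thus suffices to consider a complex measure $\sigma$ with $\int w\,d|\sigma|\le1$ which annihilates the polynomials of degree less than $n$, and to show that $\phi(t):=\int e^{\ii ts}\sigma(ds)$ satisfies $|\phi(1)|\le e^{-l}$.

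We have $|\phi^{(j)}|\le M_j$ for $j\le n$ and $\phi^{(j)}(0)=0$ for $j<n$. The Lipschitz function
\begin{equation*}
B(t):=\max\Big(e^{-n},\,\max_{0\le j<n}\frac{|\phi^{(j)}(t)|}{e^jM_j}\Big)
\end{equation*}
satisfies $B(0)=e^{-n}$ and $|\phi^{(j)}|\le e^jM_jB$ for all $j\le n$. Let $1\le i\le n$. Where $B>e^{-i}$, only indices $j<i$ can attain the maximum, so that $|B'|\le e\rho_iB$ almost everywhere on this set. Hence $B$ needs time at least $1/(e\rho_i)$ to rise from $e^{-i}$ to $e^{-i+1}$. Summing over $l<i\le n$, we obtain $|\phi(1)|\le B(1)\le e^{-l}$.
\end{proof}

\begin{lemma}\label{LemBernstein}
Let $0<\rho_1\le\rho_2\le\ldots\to\infty$, and let $P$ be a real polynomial of degree at most $n$ with $|P(s)|\le\prod_{j\ge1}\max(1,|s|/\rho_j)$ on $\R$. Then $|P(\zeta)|\le\exp\big(2|\zeta|\sum_{j\le n}1/\rho_j\big)$ for all $\zeta\in\mathbb C$.
\end{lemma}
\begin{proof}
Let $H(\zeta):=\prod_{j\le n}(1-2\ii\zeta/\rho_j)$. For $|s|\le\rho_n$, the assumption gives $|P(s)|\le|H(s)|$. For $|s|>\rho_n$, the extremal property of the Chebyshev polynomials gives
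\begin{equation*}
|P(s)|\le\Big(\frac{2|s|}{\rho_n}\Big)^n\max_{[-\rho_n,\rho_n]}|P|\le\prod_{j\le n}\frac{2|s|}{\rho_j}\le|H(s)|.
\end{equation*}
Since $P/H$ is bounded and holomorphic in the upper half-plane, we have $|P|\le|H|$ there. The claim follows, using $|P(\bar\zeta)|=|P(\zeta)|$ for the lower half-plane.
\end{proof}

\subsection{Coupling random vectors with common moments}

We now pass to high dimensions. We need a band-limited noise whose coordinates are all bounded with high probability, by a constant that does not grow with the dimension.

\begin{lemma}\label{LemNoise}
For $q\ge2$ there is $C_0\ge1$ with the following property. For every $D\in\N$, there is a continuous probability density $\chi_D$ on $\R^D$ whose Fourier transform is supported in
\begin{equation*}
\Xi_D:=\big\{\xi\in\R^D:|\xi|_q\le C_0D^{1/q}\big\},
\end{equation*}
and which satisfies $\int_{|y|_\infty>1}\chi_D(y)dy\le CD^{-A}$ for every $A\in\N$.
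\end{lemma}
\begin{proof}
Fix $\phi\in C_c^\infty((-1,1))$ with $\|\phi\|_{L^2}=1$, and let $\Phi:=\phi^{\otimes D}$. Under the density $(2\pi)^{-D}|\widehat\Phi|^2$, the coordinates $\xi_i$ are i.i.d.\ with moments of all orders. Let $v:=\E|\xi_1|^q$ and $\epsilon:=\PP(|\xi|_q^q>2vD)$. Markov's inequality gives $\epsilon\le1/2$. Since $\E\big(|\xi|_q^q-vD\big)^{2A}\le CD^A$, it also gives $\epsilon\le CD^{-A}$.

Define $\Psi$ by $\widehat\Psi:=\widehat\Phi\,1_{\{|\xi|_q^q\le2vD\}}$. Then $\|\Psi\|_{L^2}^2\ge1/2$ and $\|\Psi-\Phi\|_{L^2}^2=\epsilon$. The density $\chi_D:=|\Psi|^2/\|\Psi\|_{L^2}^2$ has its spectrum in $\Xi_D$ if $C_0\ge2(2v)^{1/q}$. As $\Phi$ vanishes outside the cube $\{|y|_\infty\le1\}$, the mass of $\chi_D$ outside this cube is at most $2\epsilon$.
\end{proof}

The vectors in the next result consist of $K$ blocks, which will correspond to the levels of a rough path. Both conditions concern only the first vector.

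\begin{proposition}\label{PropFinite}
Let $Z=(Z^1,\ldots,Z^K)$ and $\widetilde Z$ be random vectors in $\R^{D_1}\times\cdots\times\R^{D_K}$ whose moments up to order $2Kn'$ are finite and equal, where $n'\in\N$. Let $L_k\ge1$ and
\begin{equation}\label{Eql}
l_k:=\big\lceil D_k\log(8e^3C_0L_k)\big\rceil.
\end{equation}
Assume that for every $k\le K$ there are numbers $0<\rho_{k,1}\le\ldots\le\rho_{k,n'}$ such that
\begin{itemize}
\item[(C1)] $\|\xi\cdot Z^k\|_{L^{2Kj}}^j\le2^{-j}\rho_{k,1}\cdots\rho_{k,j}$, for all $\xi\in\Xi_{D_k}$ and $1\le j\le n'$, and
\item[(C2)] $\sum_{j=l_k+1}^{n'}1/\rho_{k,j}\ge e$.
\end{itemize}
Then $Z$ and $\widetilde Z$ can be coupled such that, for every $A\in\N$,
\begin{equation*}
\PP\big(|Z-\widetilde Z|_\infty>2\big)\le\sum_{k=1}^K\Big(\PP\big(|Z^k|_1>L_kD_k\big)+CD_k^{-A}\Big).
\end{equation*}
\end{proposition}
\begin{proof}
First, we treat a single block. Let $B_k:=\{y\in\R^{D_k}:|y|_1\le2L_kD_k\}$. An $\ell^1$-ball of radius $sD$ in $\R^D$ has volume at most $(2es)^D$, and $\Xi_D$ lies in such a ball with $s=C_0$. Hence
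\begin{equation}\label{EqVol}
|B_k|\,|\Xi_{D_k}|\,e^{-l_k}\le e^{-D_k}.
\end{equation}
By (C2), Lemma~\ref{LemBang} provides a polynomial $P_k$ of degree less than $n'$. Since the function $w$ of that lemma satisfies $w\le w^2$, we have
\begin{equation*}
|e^{\ii s}-P_k(s)|\le e^{-l_k}Q_k(s),\qquad Q_k(s):=\sum_{j=0}^{n'}\frac{s^{2j}}{(\rho_{k,1}\cdots\rho_{k,j})^2}.
\end{equation*}
By Fourier inversion,
\begin{equation*}
u_k(y,z):=\chi_{D_k}(y-z)=(2\pi)^{-D_k}\int_{\Xi_{D_k}}\widehat{\chi_{D_k}}(-\xi)\,e^{-\ii\xi\cdot y}\,e^{\ii\xi\cdot z}\,d\xi.
\end{equation*}
Let $v_k(y,z)$ be the same integral with $P_k(\xi\cdot z)$ in place of $e^{\ii\xi\cdot z}$. It is a polynomial in $z$, and \eqref{EqVol} gives
\begin{equation*}
\int_{B_k}|u_k(y,z)-v_k(y,z)|\,dy\le\cE_k(z):=\frac{e^{-D_k}}{|\Xi_{D_k}|}\int_{\Xi_{D_k}}Q_k(\xi\cdot z)\,d\xi.
\end{equation*}
The error bound $\cE_k$ is itself a polynomial, of degree $2n'$. By (C1) and Minkowski's inequality, $\|\cE_k(Z^k)\|_{L^K}\le e^{-D_k}\sum_{j\ge0}4^{-j}\le2e^{-D_k}$.

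Next, let $u:=\bigotimes_ku_k$, $v:=\bigotimes_kv_k$, and $B:=\prod_kB_k$. We write $v_k=u_k+(v_k-u_k)$, expand the product, and use $\int u_k(y,z)dy=1$. This yields
\begin{equation*}
\int_B|u(y,z)-v(y,z)|\,dy\le\cE(z):=\prod_{k=1}^K\big(1+\cE_k(z^k)\big)-1,
\end{equation*}
and H\"older's inequality gives $\E\,\cE(Z)\le C\sum_ke^{-D_k}$. Both $\cE$ and $v(y,\cdot)$ have degree at most $2Kn'$, so their expectations under $Z$ and $\widetilde Z$ agree. Therefore, $g:=\E\,u(\cdot,Z)$ and $\widetilde g:=\E\,u(\cdot,\widetilde Z)$ satisfy
\begin{equation*}
\int_B|g-\widetilde g|\,dy\le2\,\E\,\cE(Z)\le C\sum_ke^{-D_k}.
\end{equation*}

Finally, $g$ and $\widetilde g$ are the densities of $Z+U$ and $\widetilde Z+\widetilde U$, where each noise has density $\bigotimes_k\chi_{D_k}$ and is independent of the vector to which it is added. Their total variation distance is $\int(g-\widetilde g)_+\le\PP(Z+U\notin B)+\int_B|g-\widetilde g|$. Moreover, $Z+U\in B$ if $|U|_\infty\le1$ and $|Z^k|_1\le L_kD_k$ for all $k$. We couple the two sums maximally, and draw $(Z,U)$ and $(\widetilde Z,\widetilde U)$ from their conditional laws given the sums. If the sums agree and both noises lie in the unit cube, then $|Z-\widetilde Z|_\infty\le2$. Lemma~\ref{LemNoise} completes the proof.
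\end{proof}

\section{Sampling a rough path at random times}\label{SecSampling}

The value of a path at a fixed interior time is not a linear function of its truncated signature. However, polynomial averages over the sampling times are. For $m\ge2$, we regard
\begin{equation*}
\Delta_m:=\{t:0=t_0\le t_1\le\ldots\le t_m=1\}
\end{equation*}
as a subset of $\R^{m-1}$ with Lebesgue measure.

\begin{lemma}\label{LemSampling}
Let $\pi$ be a polynomial on $\Delta_m$, and let $F(\X,t)$ be a polynomial in the coordinates of the increments $\X^{(k)}_{t_a,t_b}$, where $1\le k\le K$ and $0\le a<b\le m$. Then $\X\mapsto\int_{\Delta_m}\pi(t)F(\X,t)\,dt$ belongs to $\cA_n$ for $n=\deg\pi+K\deg F+m$.
\end{lemma}
\begin{proof}
First, we show for all words $I,I'$ that
\begin{equation*}
\langle e_{(I,0,I')},\Sig_{s,t}\rangle=\int_s^t\langle e_I,\Sig_{s,u}\rangle\langle e_{I'},\Sig_{u,t}\rangle\,du.
\end{equation*}
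Apply Chen's identity along a partition of $[s,t]$, and sort the terms by the subinterval which receives the displayed letter $0$. The terms in which this subinterval receives no other letter form a Riemann sum for the integral. By \eqref{EqChar}, the sum of the remaining terms tends to zero with the mesh. By iteration, we obtain
\begin{equation}\label{EqInsert}
\int_{\Delta_m}\prod_{j=1}^m\langle e_{I_j},\Sig_{t_{j-1},t_j}\rangle\,dt=\langle e_{(I_1,0,I_2,0,\ldots,0,I_m)},\Sig_{0,1}\rangle.
\end{equation}

Now, Chen's identity expresses a coordinate of $\X^{(k)}_{t_a,t_b}$ as a sum of products of coordinates of the $\Sig_{t_{j-1},t_j}$, with total word length $k$. Likewise, $t_a=\sum_{j\le a}\langle e_0,\Sig_{t_{j-1},t_j}\rangle$. By the shuffle identity on each subinterval, $\pi F$ is thus a linear combination of integrands as in \eqref{EqInsert}, with $\sum_j|I_j|\le\deg\pi+K\deg F$.
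\end{proof}

We call $t\in\Delta_m$ \emph{regular} if $|t_j-j/m|\le1/(2m)$ for all $j$. Localizing each time by a separate polynomial factor would cost a total degree of order at least $m^2$. The next result, proved in Appendix~\ref{AppClock}, shows that an almost linear degree is enough.

\begin{proposition}\label{PropClock}
Let $A\in\N$. For every $m=2^J$ with $J\in\N$, there is a polynomial probability density $\pi_m$ on $\Delta_m$ of degree at most $CmJ^3$, under which $t$ is regular with probability at least $1-Cm^{-A}$.
\end{proposition}

For $m=2^J$, a \emph{dyadic block of generation} $i\in\{0,\ldots,J\}$ is a pair of indices $(a,b)=((u-1)2^{J-i},u2^{J-i})$ with $u\in\{1,\ldots,2^i\}$. If $t$ is regular, such a block satisfies $t_b-t_a\le2^{1-i}$.

\section{The truncated moment problem for the signature}\label{SecMoment}

\subsection{Coupling at a given resolution}

In this subsection, we fix an even integer $p\ge2$ and an exponent $q$ with
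\begin{equation}\label{Eqq}
q>2\qquad\text{and}\qquad K\alpha+2/q<1,
\end{equation}
and we write $q':=q/(q-1)$. For $J\in\N$ and $k\le K$, let
\begin{equation*}
m:=2^J,\qquad\delta:=m^{-\alpha},\qquad J_k:=\lceil J/k\rceil,\qquad m_k:=2^{J_k}.
\end{equation*}
Then $m^{1/k}\le m_k\le2m^{1/k}$, and in particular $m_k^{-k\alpha}\le\delta$. Let $\X$ have law $\mu\in\cP_\psi$, put $R:=\|\X\|$, and let $t$ be independent of $\X$ with the density $\pi_m$ of Proposition~\ref{PropClock} for $A=3p$. We record the $k$-th level of $\X$ down to generation $J_k$, in the vector
\begin{equation}\label{EqZ}
Z^k:=\Big(\delta^{-1}2^{(J_k-i)/q}\,\X^{(k)}_{t_a,t_b}:(a,b)\text{ a dyadic block of generation }i\le J_k\Big).
\end{equation}
Its dimension is $D_k=d^k(2m_k-1)\asymp m_k$. The factors $2^{(J_k-i)/q}$ will make the errors of the different generations summable.

\begin{lemma}\label{LemZ}
For all $\xi\in\Xi_{D_k}$, we have $|Z^k|_1+|\xi\cdot Z^k|\le Cm_kR^k$. Moreover, there is a constant $C_1\ge1$ such that $L_k:=C_1r_{m_k}^k$ satisfies $\PP(|Z^k|_1>L_kD_k)\le e^{-m_k}$.
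\end{lemma}
\begin{proof}
The $2^i$ lengths $t_b-t_a$ of generation $i$ sum to one, and $k\alpha q'<1$. By concavity, their powers $(t_b-t_a)^{k\alpha q'}$ sum to at most $2^{i(1-k\alpha q')}$. This holds for every $t\in\Delta_m$, regular or not. Thus \eqref{EqBasic} gives
\begin{equation*}
|Z^k|_{q'}^{q'}\le CR^{kq'}\delta^{-q'}\sum_{i=0}^{J_k}2^{(J_k-i)q'/q}\,2^{i(1-k\alpha q')}\le CR^{kq'}\delta^{-q'}m_k^{1-k\alpha q'}\le CR^{kq'}m_k,
\end{equation*}
because the geometric sum has ratio $2^{q'(1-k\alpha-2/q)}>1$. H\"older's inequality yields the first claim. The second follows from Markov's inequality and \eqref{EqMoments} with $j=m_k$.
\end{proof}

\begin{proposition}\label{PropCoupling}
Let $n\ge\max(6Kp,4K^2)$ satisfy
\begin{equation}\label{EqBudget}
\deg\pi_m+m+1\le n/2.
\end{equation}
Assume that the vector $Z$ in \eqref{EqZ} satisfies \textup{(C1)} and \textup{(C2)}, with $n':=\lfloor n/(4K^2)\rfloor$ and the numbers $L_k$ of Lemma~\ref{LemZ}. Then $\cW_p(\mu,\nu)\le C\delta$ for every law $\nu\sim_n\mu$. If in addition $\nu\in\cP_\psi$, then $\cW_p^\infty(\mu,\nu)\le C\delta$.
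\end{proposition}
\begin{proof}
First, we construct the coupling. Let $\Y$ have law $\nu$, let $s\in\Delta_m$ be independent of $\Y$ with density $\pi_m$, and define $\widetilde Z$ from $(\Y,s)$ as in \eqref{EqZ}. By Lemma~\ref{LemSampling} and \eqref{EqBudget},
\begin{equation}\label{EqMatch}
\E F(\X,t)=\E F(\Y,s)\qquad\text{whenever }K\deg F\le n/2.
\end{equation}
We use this only up to the even degrees $2Kn'$ and $3p$. The required integrability follows by applying Tonelli's theorem to even powers of the coordinates. In particular, $Z$ and $\widetilde Z$ have the same moments up to order $2Kn'$.

We apply Proposition~\ref{PropFinite} with $A=3Kp$, and extend the coupling to $(\X,t)$ and $(\Y,s)$ by regular conditional distributions. Let $\Omega$ be the event that $t$ and $s$ are regular and $|Z-\widetilde Z|_\infty\le2$. Since $D_k\ge m_k\ge m^{1/K}$, we have
\begin{equation}\label{EqBad}
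\PP(\Omega^c)\le Cm^{-3p}.
\end{equation}

Next, we compare the paths at the sampling times. The binary expansion of $j\le m$ splits $(0,j)$ into a family $\mathcal I_j$ of consecutive dyadic blocks of distinct generations. By Chen's identity, the following sum telescopes:
\begin{equation}\label{EqTelescope}
\X_{t_j}-\Y_{s_j}=\sum_{(a,b)\in\mathcal I_j}\Y_{s_a}\otimes\big(\X_{t_a,t_b}-\Y_{s_a,s_b}\big)\otimes\X_{t_b,t_j}.
\end{equation}
On $\Omega$, a block of generation $i$ satisfies
\begin{equation}\label{EqBlock}
\big|\X^{(k)}_{t_a,t_b}-\Y^{(k)}_{s_a,s_b}\big|\le\begin{cases}
C\delta\,2^{-(J_k-i)/q}&\text{if }i\le J_k,\\
|\X^{(k)}_{t_a,t_b}|+|\Y^{(k)}_{s_a,s_b}|&\text{if }i>J_k.
\end{cases}
\end{equation}
We will sum these bounds by using
\begin{equation}\label{EqSum}
\sum_{i\le J_k}\delta\,2^{-(J_k-i)/q}+\sum_{i>J_k}2^{-ik\alpha}\le C\delta.
\end{equation}

Now, assume that $\nu\in\cP_\psi$, and let $S:=1+\|\X\|+\|\Y\|$. On $\Omega$, the second bound in \eqref{EqBlock} is at most $CS^K2^{-ik\alpha}$. Hence \eqref{EqBasic} and \eqref{EqTelescope}--\eqref{EqSum} give $|\X_{t_j}-\Y_{s_j}|_{\le K}\le CS^{3K}\delta$ for all $j$. On $\Omega$, every time lies within $2/m$ of both $t_j$ and $s_j$ for some $j$, so that $\varrho_\infty(\X,\Y)\le CS^{3K}\delta$. Outside $\Omega$, we use $\varrho_\infty(\X,\Y)\le2S^K$. By \eqref{EqMoments}, \eqref{EqBad} and the Cauchy-Schwarz inequality, it follows that $\E\varrho_\infty(\X,\Y)^p\le C\delta^p$.

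Finally, let $\nu$ be arbitrary. In this case, we transfer every estimate needed for $\Y$ from $\X$ by moment matching. For $a<b$, Proposition~\ref{PropClock} gives $\|t_b-t_a\|_{L^{3p}}\le C(b-a)/m$. As $3p$ is even, \eqref{EqMatch}, \eqref{EqBasic} and the independence of $\X$ and $t$ imply
\begin{equation}\label{EqTransfer1}
\E\big|\Y^{(k)}_{s_a,s_b}\big|^{3p}=\E\big|\X^{(k)}_{t_a,t_b}\big|^{3p}\le C\Big(\frac{b-a}m\Big)^{3pk\alpha}.
\end{equation}
We apply H\"older's inequality to the three factors in \eqref{EqTelescope}. Together with \eqref{EqBlock}--\eqref{EqTransfer1}, this yields
\begin{equation}\label{EqGrid}
\E\big[1_\Omega\,|\X_{t_j}-\Y_{s_j}|_{\le K}^p\big]\le C\delta^p,\qquad0\le j\le m.
\end{equation}
For intermediate times, we regard $u\in[s_j,s_{j+1}]$ as one more sampling time and apply Lemma~\ref{LemSampling} on $\Delta_{m+1}$. This gives
\begin{equation}\label{EqTransfer2}
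\E\sum_{j<m}\int_{s_j}^{s_{j+1}}\big|\Y^{(k)}_u-\Y^{(k)}_{s_j}\big|^pdu=\E\sum_{j<m}\int_{t_j}^{t_{j+1}}\big|\X^{(k)}_u-\X^{(k)}_{t_j}\big|^pdu\le C\delta^p,
\end{equation}
where we used \eqref{EqBasic} and $\E\max_j(t_{j+1}-t_j)^{\alpha p}\le C\delta^p$. On $\Omega$, we have $s_{j+1}-s_j\le2/m$, and $|u-t_j|\le2/m$ for $u\in[s_j,s_{j+1}]$. For such $u$, we write
\begin{equation*}
\Y_u-\X_u=(\Y_u-\Y_{s_j})+(\Y_{s_j}-\X_{t_j})+(\X_{t_j}-\X_u).
\end{equation*}
The three terms are controlled by \eqref{EqTransfer2}, \eqref{EqGrid} and \eqref{EqBasic}, whence $\E[1_\Omega\,\varrho_p(\X,\Y)^p]\le C\delta^p$. Moreover, Lemma~\ref{LemSampling} on $\Delta_2$ shows that
\begin{equation}\label{EqTransfer3}
\E\int_0^1|\Y_u^{(k)}|^{2p}du=\E\int_0^1|\X_u^{(k)}|^{2p}du\le C.
\end{equation}
Thus $\E\varrho_p(\X,\Y)^{2p}\le C$, and by \eqref{EqBad} the event $\Omega^c$ contributes at most $Cm^{-3p/2}\le C\delta^p$.
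\end{proof}

\subsection{The Wasserstein bound}

It remains to choose the resolution $m$ as large as the Carleman sums permit.

\begin{theorem}[Truncated signature moment problem]\label{ThmMoment}
For every $p\in[1,\infty)$, there are constants $C$ and $n_0$ such that the following holds for all $n\ge n_0$, all $\mu\in\cP_\psi$, and all laws $\nu$ on $\cC$ with $\nu\sim_n\mu$.
\begin{enumerate}
\item $\cW_p(\mu,\nu)\le C\delta_n$.
\item If also $\nu\in\cP_\psi$, then $\cW_p^\infty(\mu,\nu)\le C\delta_n$.
\end{enumerate}
\end{theorem}
\begin{proof}
We may assume that $p$ is an even integer. Fix $q$ as in \eqref{Eqq}, let $n_0:=\max(6Kp,4K^2)$, and let $c_*\in(0,1)$ be a small constant to be chosen. If $c_*\delta_n^{-1/\alpha}<2$, then $\delta_n$ is bounded from below, and any coupling will do by \eqref{EqTransfer3}, \eqref{EqBasic} and \eqref{EqMoments}. Otherwise, let $m=2^J$ be the largest power of two with
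\begin{equation*}
m\le c_*\delta_n^{-1/\alpha}=c_*\min_{k\le K}\tau_{n,k}^k.
\end{equation*}
Then $\delta\le(2/c_*)^\alpha\delta_n$ and $m_k\le2c_*^{1/K}\tau_{n,k}$. We verify the assumptions of Proposition~\ref{PropCoupling}, with constants that do not depend on $c_*$.

First, $J\le\log_2n$ and \eqref{EqTau} give $mJ^3\le Cc_*n$. Hence \eqref{EqBudget} holds for small $c_*$.

Next, let $\xi\in\Xi_{D_k}$. By Lemma~\ref{LemZ} and \eqref{EqMoments},
\begin{equation*}
\|\xi\cdot Z^k\|_{L^{2Kj}}^j\le(Cm_k)^j\,(r_1\cdots r_{2Kkj})^{1/(2K)}\le(Cm_k)^j\prod_{i=1}^jr_{2K^2i}^k,
\end{equation*}
where we have split the product into $j$ groups of $2Kk$ consecutive factors. Thus (C1) holds with $\rho_{k,j}:=C_2m_kr_{2K^2j}^k$, for a constant $C_2\ge1$.

Finally, we check (C2). Since $r_j^{-k}$ is non-increasing and at most one, and since $2K^2(n'+1)>n/2$, we have
\begin{equation*}
\sum_{j=1}^{n'}r_{2K^2j}^{-k}\ge\frac{\tau_{\lfloor n/2\rfloor,k}}{2K^2}-1\ge\frac{\tau_{n,k}}{6K^2}-1.
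\end{equation*}
On the other hand, \eqref{Eql} gives $l_k\le Cm_k\log(Cr_{m_k}^k)$, so that
\begin{equation*}
\sum_{j=1}^{l_k}r_{2K^2j}^{-k}\le m_k+\frac{l_k}{r_{m_k}^k}\le Cm_k.
\end{equation*}
By subtraction, we obtain
\begin{equation*}
\sum_{j=l_k+1}^{n'}\frac1{\rho_{k,j}}\ge c\,\frac{\tau_{n,k}}{m_k}-C\ge\frac c2\,c_*^{-1/K}-C,
\end{equation*}
which exceeds $e$ for small $c_*$. Both claims now follow from Proposition~\ref{PropCoupling}.
\end{proof}

\section{Global approximation by linear functions of the signature}\label{SecApprox}

\subsection{One-sided and two-sided approximation}

We transfer Theorem~\ref{ThmMoment} from laws to functionals by linear programming duality.

\begin{lemma}\label{LemDuality}
Let $g\le h$ be real functions on $\cC$. There is $\ell\in\cA_n$ with $g\le\ell\le h$ on $\cC$ if and only if $\int g\,d\nu\le\int h\,d\mu$ for all finitely supported positive measures $\mu\sim_n\nu$.
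\end{lemma}
\begin{proof}
Necessity is clear. Conversely, by Farkas' lemma, the set $\mathcal S_F:=\{\ell\in\cA_n:g\le\ell\le h\text{ on }F\}$ is non-empty for every finite $F\subseteq\cC$. As $\cA_n$ is a finite dimensional space of functions, restriction to some finite set $F_0$ is injective on $\cA_n$. The sets $\mathcal S_F$ with $F\supseteq F_0$ are therefore compact. They have the finite intersection property, and hence a common element.
\end{proof}

\begin{theorem}[Global approximation with rates]\label{ThmApprox}
Let $p\in[1,\infty)$, $\theta\in(0,1]$ and $\lambda\ge0$. There are constants $C$ and $n_0$ such that the following holds for all $n\ge n_0$ and $f:\cC\to\R$.
\begin{enumerate}
\item If $|f(\X)-f(\Y)|\le\varrho_p(\X,\Y)^\theta$ for all $\X,\Y\in\cC$, then there are $\ell_\pm\in\cA_n$ with
\begin{equation*}
f-C\delta_n^\theta\psi\le\ell_-\le f\le\ell_+\le f+C\delta_n^\theta\psi\qquad\text{on }\cC.
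\end{equation*}
\item If $|f(\X)-f(\Y)|\le(1+\|\X\|+\|\Y\|)^\lambda\varrho_\infty(\X,\Y)^\theta$ for all $\X,\Y\in\cC$, then there is $\ell\in\cA_n$ with
\begin{equation*}
\sup_{\X\in\cC}\frac{|f(\X)-\ell(\X)|}{\psi(\X)}\le C\delta_n^\theta.
\end{equation*}
\end{enumerate}
\end{theorem}
\begin{proof}
For (i), it suffices to find $\ell_+$, as we can replace $f$ by $-f$. Let $\mu\sim_n\nu$ be non-zero finitely supported positive measures, scaled such that $\int\psi\,d\mu=1$. They have the same mass, which is at most one because $\psi\ge1$. We turn both into laws by adding the same point mass at the constant path. This does not change $\nu-\mu$, and the first law lies in $\cP_\psi$. Hence Theorem~\ref{ThmMoment}~(i) gives $\int f\,d(\nu-\mu)\le C\delta_n^\theta$. This is the condition of Lemma~\ref{LemDuality} for $g=f$ and $h=f+C\delta_n^\theta\psi$.

For (ii), we scale such that $\int\psi\,d(\mu+\nu)=1$ and add a common point mass as before. Now both laws lie in $\cP_\psi$. Theorem~\ref{ThmMoment}~(ii) with $p=2$, the Cauchy-Schwarz inequality and \eqref{EqMoments} give $\int f\,d(\nu-\mu)\le C\delta_n^\theta$. We conclude by Lemma~\ref{LemDuality} with $g=f-C\delta_n^\theta\psi$ and $h=f+C\delta_n^\theta\psi$.
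\end{proof}

\subsection{Optimality}

We prove the lower bounds for the weakest distances $\varrho_1$ and $\cW_1$. They therefore apply to every statement of Theorems~\ref{ThmMoment} and \ref{ThmApprox}.

\begin{theorem}[Optimality of the rate]\label{ThmLower}
Let $\theta\in(0,1]$. There is $c>0$ such that the following holds for all $n\in\N$.
\begin{enumerate}
\item There is $f:\cC\to[-1,1]$ with $|f(\X)-f(\Y)|\le\varrho_1(\X,\Y)^\theta$ such that $\sup_\cC|f-\ell|/\psi\ge c\,\delta_n^\theta$ for every $\ell\in\cA_n$.
\item There are $\mu,\nu\in\cP_\psi$ with $\mu\sim_n\nu$ and $\cW_1(\mu,\nu)\ge c\,\delta_n$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $k$ attain the maximum in \eqref{EqRate}, write $\tau:=\tau_{n,k}\ge1$, and let $m:=100\lceil C_*\tau\rceil$ with a large constant $C_*$.

First, we embed $\R^m$ into the $k$-th level of $\cC$. Fix a Lie element $\mathfrak l\in(\R^d)^{\otimes k}$ with $|\mathfrak l|=1$, which exists because $k=1$ or $d\ge2$. With $\Lambda(u):=\max(0,\min(u,1-u))$, we define for $z\in\R^m$
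\begin{equation*}
\phi_z(t):=m^{-k\alpha}\sum_{j=1}^mz_j\Lambda(mt-j+1),\qquad\X^z_t:=\exp(\phi_z(t)\mathfrak l)\in G^N(\R^d).
\end{equation*}
We have $|\phi_z(t)-\phi_z(s)|\le|z|_\infty m^{-k\alpha}\min(1,m|t-s|)\le|z|_\infty|t-s|^{k\alpha}$. By homogeneity of $\|\cdot\|_{cc}$, it follows that $\|\X^z\|\le C|z|_\infty^{1/k}$. The solution of
\begin{equation*}
dS_{s,t}=S_{s,t}\otimes\big(e_0\,dt+\mathfrak l\,d\phi_z(t)\big),\qquad S_{s,s}=\mathbf1,
\end{equation*}
satisfies Chen's identity and, since $\phi_z$ is Lipschitz, also \eqref{EqChar}. It is thus the time-extended signature of $\X^z$. Consequently, $z\mapsto\ell(\X^z)$ is a polynomial of degree at most $n$, for every $\ell\in\cA_n$.

Next, we define $f$. Let $V\subseteq\{-1,1\}^m$ be a maximal set whose points differ pairwise in at least $m/4$ coordinates. By maximality and Hoeffding's inequality, $V$ has at least $e^{m/8}$ elements. On $\{-1,1\}^m$, the polynomials of degree at most $m/100$ form a space of dimension $\sum_{j\le m/100}\binom mj\le(100e)^{m/100}<e^{m/8}$. Hence they are annihilated by some $(\sigma_z)_{z\in V}$ with $\sum_z|\sigma_z|=1$. For distinct $z,z'\in V$, we have
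\begin{equation*}
\varrho_1(\X^z,\X^{z'})\ge\int_0^1|\phi_z-\phi_{z'}|\,dt\ge m^{-k\alpha}/8.
\end{equation*}
Put $h:=\frac12(m^{-k\alpha}/8)^\theta$ and $f(\X^z):=h\operatorname{sgn}\sigma_z$ for $z\in V$. This function is $1$-Lipschitz for the pseudometric $\varrho_1^\theta$. By McShane's formula and truncation, it extends to such a function $f:\cC\to[-h,h]$.

Now, let $\ell\in\cA_n$ satisfy $|f-\ell|\le\epsilon\psi$ with $\epsilon\le1$. Then $|\ell|\le2\psi$. For $z\in V$ and $s\in\R$, the polynomial $P(z):=\ell(\X^z)$ thus satisfies
\begin{equation*}
|P(sz)|\le C\eta_0\big(C|s|^{1/k}\big)\le C\prod_{j\ge1}\max\big(1,C^k|s|/r_j^k\big).
\end{equation*}
Lemma~\ref{LemBernstein} gives $|P(\zeta z)|\le Ce^{C\tau}$ for $|\zeta|=2$. Let $P_0$ be the part of $P$ of degree at most $m/100$. By Cauchy's estimates,
\begin{equation*}
|P(z)-P_0(z)|\le C2^{-m/100}e^{C\tau}\le C2^{-m/200}\le h/2,\qquad z\in V,
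\end{equation*}
if $C_*$ is large enough. Since $\sum_z\sigma_zP_0(z)=0$ and $\psi(\X^z)\le C$ for $z\in V$, we obtain
\begin{equation*}
h=\sum_{z\in V}\sigma_z\big(f(\X^z)-P_0(z)\big)\le C\epsilon+h/2.
\end{equation*}
Hence $\epsilon\ge ch\ge c\,\tau^{-k\alpha\theta}$, which proves (i).

Finally, take $\theta=1$ and $\epsilon:=c\delta_n/2$, with $c$ and $f$ from (i). By Lemma~\ref{LemDuality}, there are finitely supported positive measures $\mu\sim_n\nu$ with $\int f\,d(\nu-\mu)>\epsilon\int\psi\,d(\mu+\nu)$. We scale them such that the last integral is one, and add a common point mass at the constant path. The resulting laws lie in $\cP_\psi$, and their $\cW_1$-distance is at least $\int f\,d(\nu-\mu)>\epsilon$. This proves (ii).
\end{proof}

\begin{remark}
We comment on the scope of these results.
\begin{enumerate}
\item For $1/\alpha\notin\N$ and $K=N$, Theorems~\ref{ThmApprox}~(ii) and \ref{ThmLower}~(i) give the exact worst-case rate in \cite[Theorem~5.4]{CST}. It tends to zero precisely if $\sum_jr_j^{-N}=\infty$. For functionals of the underlying path, the weaker condition $\sum_j1/r_j=\infty$ suffices, for every $\alpha$.
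\item The restriction $p<\infty$ in Theorem~\ref{ThmApprox}~(i) is necessary. Let $d=1$ and consider a spike of fixed height whose width tends to zero. By \eqref{EqInsert} and dominated convergence, every signature coordinate tends to that of the constant path. As the height is arbitrary, no $\ell\in\cA_n$ dominates the running maximum. By the proof of Theorem~\ref{ThmApprox}, some assumption on $\nu$ is then also needed in Theorem~\ref{ThmMoment}~(ii).
\item We do not treat the borderline case $K\alpha=1$, in which \eqref{Eqq} cannot be satisfied.
\end{enumerate}
\end{remark}

\section{Applications to cubature and signature kernels}\label{SecAppl}

\subsection{It\^o processes and cubature on Wiener space}

The rate $\delta_n$ is attained by the least favourable laws in $\cP_\psi$. For a particular law, Proposition~\ref{PropCoupling} can give more, because (C1) benefits from cancellations between increments. For Brownian motion, this doubles the exponent.

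\begin{corollary}[It\^o processes]\label{CorIto}
Let $K=1$, $\alpha\in(1/3,1/2)$ and $p\in[1,\infty)$. Let $\mu$ be the law of the Stratonovich lift of a continuous It\^o process $X$ with $X_0=0$ and bounded drift and diffusion coefficients. Then, for all sufficiently large $n$ and all laws $\nu\sim_n\mu$,
\begin{equation*}
\cW_p(\mu,\nu)\le C\Big(\frac{(\log n)^3}n\Big)^\alpha,
\end{equation*}
where $C$ also depends on the bound for the coefficients.
\end{corollary}
\begin{proof}
For continuous martingales, the constant in the Burkholder-Davis-Gundy inequality in $L^j$ is $O(\sqrt j)$. Hence $\|X_t-X_s\|_{L^j}\le C\sqrt{j(t-s)}$ and $\|\X^{(2)}_{s,t}\|_{L^j}\le Cj(t-s)$. By the Gaussian version of Kolmogorov's criterion \cite[Appendix~A.4]{FV}, $\|\X\|$ then has Gaussian tails. Thus $\mu\in\cP_\psi$ for the weight \eqref{EqCST} with $\gamma=2$ and small $\beta$.

We may assume that $p$ is even. Choose $q$ with $\alpha+2/q\le1/2$, and let $m$ be the largest power of two with $m\le c_*n/(\log n)^3$. For small $c_*$, this ensures \eqref{EqBudget}. Given $t$ and $\xi\in\Xi_{D_1}$, we have $\xi\cdot Z^1=\int_0^1H\cdot dX$ for a deterministic step function $H$ with
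\begin{equation*}
|H|\le C|\xi|_\infty\,\delta^{-1}\sum_{i\le J}2^{(J-i)/q}\le Cm^{\alpha+2/q}\le C\sqrt m.
\end{equation*}
Therefore $\|\xi\cdot Z^1\|_{L^{2j}}\le C\sqrt{mj}$. Since $j^j\le e^jj!$, condition (C1) holds with $\rho_{1,j}=C\sqrt{mj}$. For large $n$, we have $l_1\le Cm\log m\le n'/2$, so that the sum in (C2) is at least $c\sqrt{n'/m}\ge e$. The claim follows from Proposition~\ref{PropCoupling}.
\end{proof}

\begin{remark}
The exponent $1/2$ is optimal for Brownian motion. By Tchakaloff's theorem \cite{BT}, there is a law $\nu\sim_n\mu$ with at most $\dim\cA_n\le(d+1)^{n+1}$ atoms. By \cite{LP}, every law with at most $M\ge2$ atoms has $\cW_2$-distance at least $c(\log M)^{-1/2}$ from Wiener measure. Hence $\cW_2(\mu,\nu)\ge cn^{-1/2}$. On the other hand, Corollary~\ref{CorIto} applies with every $\alpha\in(1/3,1/2)$ to cubature formulas with Lipschitz paths. Counting the time letter twice, as in \cite{LV}, changes only the constants.
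\end{remark}

\subsection{Signature kernels}

The unnormalized signature kernel $\sum_I\langle e_I,\Sig_{0,1}\rangle\langle e_I,\widehat{\mathbb Y}_{0,1}\rangle$, see \cite[Section~6]{CST}, has the maximum mean discrepancy
\begin{equation*}
\operatorname{MMD}(\mu,\nu):=\Big(\sum_I\Big|\int\langle e_I,\Sig_{0,1}\rangle\,d(\mu-\nu)\Big|^2\Big)^{1/2}\in[0,\infty],
\end{equation*}
defined for laws under which all signature coordinates are integrable. Our last result turns a small discrepancy into a Wasserstein bound, with no tightness assumption on $\nu$.

\begin{corollary}[Stability]
Let $p\in[1,\infty)$.
\begin{enumerate}
\item There is a constant $C_3$ such that Theorem~\ref{ThmMoment} remains valid if the coordinates of the two expected signatures with $|I|\le n$ differ by at most $n^{-C_3n}$.
\item Let $\psi$ be given by \eqref{EqCST} with $\gamma>K$, and let $\kappa$ be as in \eqref{EqKappa}. If $\mu\in\cP_\psi$ and $\operatorname{MMD}(\mu,\nu)\le\epsilon$, with $\epsilon>0$ small enough, then
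\begin{equation*}
\cW_p(\mu,\nu)\le C\Big(\frac{\log\log(1/\epsilon)}{\log(1/\epsilon)}\Big)^\kappa.
\end{equation*}
For $\gamma>1/\alpha$, this bound is optimal up to the constant.
\end{enumerate}
\end{corollary}
\begin{proof}
We call the sum of the absolute values of the coefficients of a polynomial its size. In the proof of Theorem~\ref{ThmMoment}, the relation $\mu\sim_n\nu$ enters only through Lemma~\ref{LemSampling}. It is applied to $\cE(Z)$, to $\int_B\varphi(y)v(y,Z)\,dy$ with $|\varphi|\le1$, and to the polynomials of bounded degree in \eqref{EqTransfer1}, \eqref{EqTransfer2} and \eqref{EqTransfer3}. All of these, and also $\pi_m$, have size at most $n^{Cn}$. Indeed, for $\pi_m$ this is Remark~\ref{RemSize}. Since $\rho_{k,j}\ge1$, the polynomial $Q_k$ has size at most $n$, while $|P_k|\le2$ on $[-1,1]$, so that $P_k$ has size at most $C^n$. The linear form $\xi\cdot Z^k$ has size at most $Cm^2$ in the increments. Lastly, $|B_k||\Xi_{D_k}|\le e^{l_k}\le e^n$ by \eqref{EqVol} and (C2).

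In the proof of Lemma~\ref{LemSampling}, each variable is replaced by at most $(m+1)^K$ products, and a shuffle product of total length at most $n$ has at most $n!$ terms. The resulting elements of $\cA_n$ thus have coefficients of absolute sum at most $n^{Cn}$. If $C_3$ is large, each identity of expectations used in the proof therefore holds up to an error $n^{-3p}\le m^{-3p}$. Such an error is absorbed in \eqref{EqBad}, \eqref{EqTransfer1}, \eqref{EqTransfer2} and \eqref{EqTransfer3}. This proves (i). The bound in (ii) follows by taking the largest $n$ with $\epsilon\le n^{-C_3n}$.

For optimality, we use the factorial decay $|\Sig^{(j)}_{0,1}|\le C^j(1+\|\X\|)^j/(j!)^\alpha$ from Lyons' extension theorem \cite{Lyons}. If $\gamma>1/\alpha$, then by \eqref{EqMoments} the laws of Theorem~\ref{ThmLower}~(ii) satisfy
\begin{equation*}
\operatorname{MMD}(\mu,\nu)\le\sum_{j>n}C^j(j!)^{1/\gamma-\alpha}\le n^{-cn}
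\end{equation*}
for large $n$, whereas $\cW_1(\mu,\nu)\ge cn^{-\kappa}$.
\end{proof}

\appendix

\section{Proof of Proposition~\ref{PropClock}}\label{AppClock}

\begin{proof}[Proof of Proposition~\ref{PropClock}]
For $m<36$ we take the uniform density, so let $m\ge36$.

First, we change coordinates. To each of the $m-1$ dyadic blocks $(a,b)$ of generation less than $J$, we assign the midpoint displacement
\begin{equation*}
y_{a,b}:=t_{(a+b)/2}-\frac{t_a+t_b}2.
\end{equation*}
The map $t\mapsto y$ is affine and, when ordered by generation, triangular with unit diagonal. Hence it is a volume preserving bijection of $\R^{m-1}$, and we use it to identify $t$ with $y$. Induction on the generation gives $|t_j-j/m|\le J|y|_\infty$. The cube $\mathcal Q:=\{|y|_\infty\le1/(2Jm)\}$ therefore consists of regular points of $\Delta_m$. On $\Delta_m$ we have $|y_{a,b}|\le(t_b-t_a)/2$, so that
\begin{equation}\label{Eqy}
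|y|_1\le J/2.
\end{equation}

Next, we define an entire function which is concentrated on $\mathcal Q$. Let
\begin{equation*}
h:=(A+1)J,\qquad g(s):=\Big(\frac{\sin s}s\Big)^h,\qquad G(y):=\prod_{(a,b)}g(4Jm\,y_{a,b}).
\end{equation*}
We have $\int_{|s|>2}g^2\le4^{1-h}$. Moreover, $g(s)^2\ge1-hs^2/3\ge2/3$ for $|s|\le h^{-1/2}$, whence $\int g^2\ge h^{-1/2}$. The ratio of the two integrals is at most $4\cdot2^{-h}=4m^{-A-1}$. Writing $\|G\|$ for the norm in $L^2(\R^{m-1})$, we obtain from the product structure that
\begin{equation}\label{EqG}
\int_{\mathcal Q^c}G^2\,dy\le4m^{-A}\|G\|^2\qquad\text{and}\qquad\|G\|^2\ge\big(4Jm\sqrt h\big)^{-(m-1)}\ge e^{-CJm}.
\end{equation}

Finally, we truncate $G$. Let $P$ be its Taylor polynomial at $y=0$ of total degree $M$. From $|\sin\zeta/\zeta|\le e^{|\zeta|}$ and \eqref{Eqy}, we get $|G(\zeta y)|\le\exp(2(A+1)J^3m|\zeta|)$ for $y\in\Delta_m$ and $\zeta\in\mathbb C$. Cauchy's estimates on $|\zeta|=2$ yield
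\begin{equation*}
|G-P|\le2^{-M}e^{4(A+1)J^3m}\qquad\text{on }\Delta_m.
\end{equation*}
By \eqref{EqG} and $|\Delta_m|\le1$, we can choose $M\le CJ^3m$ such that $\|G-P\|_{L^2(\Delta_m)}\le m^{-A}\|G\|$. Then
\begin{equation*}
\|P\|_{L^2(\Delta_m\setminus\mathcal Q)}\le3m^{-A/2}\|G\|\qquad\text{and}\qquad\|P\|_{L^2(\Delta_m)}\ge(1-3m^{-A/2})\|G\|\ge\|G\|/2.
\end{equation*}
Hence $\pi_m:=P^2/\|P\|_{L^2(\Delta_m)}^2$ has degree at most $2M$ and gives mass at most $36m^{-A}$ to $\Delta_m\setminus\mathcal Q$.
\end{proof}

\begin{remark}\label{RemSize}
The Taylor coefficients of $\sin s/s$ are dominated by those of $e^s$. Hence the part of $G$ of degree $j$ has size at most $(4hJm^2)^j$ in $y$, and each $y_{a,b}$ has size at most $2$ in $t$. Together with \eqref{EqG}, this shows that $\pi_m$ has size at most $n^{Cn}$ whenever $m\le n$ and $\deg\pi_m\le n$.
\end{remark}

\end{document}
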